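# Alignment in Expectation: The Median Environment Selects the Convention on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history-dependent game inherits the long-run convention of a static game if its payoffs favor that convention at least as strongly at every moment. Collins, Xu and Brown, who proved this, asked what happens when the comparison holds only in expectation. We answer the question for binary coordination on large square lattices with a common environment, which may depend arbitrarily on past play. Suppose that agents follow a strict majority of their neighbors except for rare mistakes, whose probabilities are polynomially related. If ties are broken toward one action with conditional time-average probability bounded above one half, that action takes over from every initial profile, in a time independent of the population size. The constant one half is exact. For log-linear learning in a periodic or finite Markov environment, the selected convention is therefore the one that is risk dominant most of the time, whatever the mean payoffs. This convention can be the opposite of the stochastically stable one. We also show that the majority assumption gives the exact range of payoff fluctuations for which the rule holds.

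## I. Introduction

The payoffs that sustain a convention seldom stay fixed. The value of a precaution rises and falls with an epidemic, and the value of shared security information changes with each attack. A convention may be the better one in some periods and the worse one in others, and the timing of those periods may depend on what the population has done.

For fixed payoffs the outcome is well understood. Log-linear learning in a two-action coordination game selects the risk-dominant action [3]. Under local interaction on lattices, selection takes a time independent of the population size [4]–[6]. Collins, Xu and Brown [1], extending [2], carried selection over to *aligned* history-dependent games, in which action 1 is at least as attractive after every history as in a static reference game. They proposed replacing this requirement by one that holds in expectation.

It is not clear in advance what should be averaged. Earlier robustness results concern agents who average out noise in their observed rewards [7], or perturbations of a fixed learning process [8]. Aggregate shocks select among equilibria in [9], but through the expectations of forward-looking agents. On a lattice, our problem contains the Ising model in a time-dependent field. Constant fields are treated rigorously in [10], [11], using reversibility, and oscillating fields have been studied by simulation [12], [13]. We know of no earlier exact selection criterion for a general fluctuating environment in this model.

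This paper gives such a criterion on the square lattice. The quantity to average is the probability that an agent chooses 1 when her neighbors are evenly split. Provided strict majorities for 1 are followed and noise is small but not degenerate, a large population adopts 1 whenever this average exceeds one half by a fixed margin (Theorem 1). For log-linear learning, the right reference game is thus the *median* game (Theorem 2).

For example, let matching on 0 pay 1. Let matching on 1 pay 1.01 during 51% of the time and 0.34 otherwise, according to a two-state Markov chain. The mean game strongly favors 0. For every fixed large population, 0 is also the unique stochastically stable convention (Theorem 3). Yet at each sufficiently small noise level, large populations adopt 1. The small-noise and large-population limits were known to differ in some static spatial games with three actions [14]. Here the environment makes them differ for two actions.

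The proof rests on the classical description of a zero-noise interface as a zero-range process [15], [16]. The same product measures are invariant whichever way ties are broken. The displacement of the interface therefore depends, to leading order, only on the time integral of the bias. We turn this into growth of droplets under noise, following the layer-by-layer picture of [10], [11], [17]. A separate argument shows that a large population can treat a common history-dependent environment as exogenous.

We apply the results to the two case studies of [1], threat intelligence sharing and epidemic precautions. In both, a worst-case condition is replaced by a median condition with a converse.

## II. Model

### A. Game Formulation

The agents are the sites of the torus $(\mathbb Z/n\mathbb Z)^2$, each with four neighbors. Agent $i$ plays $a_i(t)\in\{0,1\}$. Let $k_i(t)$ be the number of her neighbors playing 1 just before time $t$, and let $m(t)=n^{-2}\sum_i a_i(t)$.

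Agents revise at the rings of independent rate-one Poisson clocks. This is the continuous-time form of the asynchronous learning in [1]. Each ring carries an independent mark $U$, uniform on $[0,1]$, and the agent chooses 1 if $U<P_i(t)$.

The probabilities $P_i(t)$ are predictable for a filtration $(\mathcal F_t)$ in which the marked clocks are Poisson. They may therefore depend on all past play and on outside randomness, but they cannot anticipate the clocks. Under *log-linear learning* at temperature $\tau$,

$$P_i(t)=\big(1+e^{-\Delta_i(t)/\tau}\big)^{-1},$$

where $\Delta_i(t)$ is the history-dependent gain from playing 1 rather than 0.

The main example is the *coordination game* in which an edge pays $q(t)$ if both agents play 1, pays 1 if both play 0, and pays nothing otherwise:

$$\Delta_i(t)=q(t)k_i(t)-(4-k_i(t)).\tag{1}$$

Action 1 is risk dominant when $q>1$. Following a strict majority is a strict best response exactly when $1/3<q<3$.

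### B. Properties of the Learning Process

**Definition 1.** Let $\varepsilon\in(0,1)$ and $\kappa\ge1$. The process has *noise $(\varepsilon,\kappa)$* if

1. $P_i(t)\ge1-\varepsilon$ whenever $k_i(t)\ge3$, and
2. $P_i(t)\ge\varepsilon^\kappa$ always.

**Definition 2.** Let $\eta,H>0$. The process is *$(\eta,H)$-aligned in expectation* if there is a predictable process $p(t)\in[0,1]$, common to all agents, such that $P_i(t)\ge p(t)$ whenever $k_i(t)=2$, and

$$\mathbb E\Big[\frac1H\int_t^{t+H}p(s)\,ds\ \Big|\ \mathcal F_t\Big]\ge\frac12+\eta\qquad\text{for all }t\ge0.\tag{2}$$

Alignment in the sense of [1], with a reference game (1) having $q>1$, forces ties to be broken toward 1 with probability near one at all times when $\tau$ is small. Condition (2) allows $p=0$ almost half of the time, and it allows unfavorable spells of unbounded length.

**Definition 3.** Under log-linear learning, an action is *selected* if the following holds for every $\zeta>0$ and all sufficiently small $\tau$. There are $t_*,n_0$ such that the expected fraction of agents playing that action is at least $1-\zeta$, for all $n\ge n_0$, all $t\ge t_*$ and all initial profiles.

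## III. Main Contribution

**Theorem 1.** *Fix $\eta,H,\zeta>0$ and $\kappa\ge1$. For every sufficiently small $\varepsilon$ there are $t_*$ and $n_0$ such that every process with noise $(\varepsilon,\kappa)$ that is $(\eta,H)$-aligned in expectation satisfies*

$$\mathbb E\,m(t)\ge1-\zeta\qquad\text{for all }n\ge n_0,\ t\ge t_*,$$

*from every initial profile. One can take $t_*\le\exp\big((\log 1/\varepsilon)^C\big)$, where $C$ is an absolute constant.*

The proof is given in Section V. The theorem also applies with the actions exchanged, which gives an exact rule for log-linear learning.

Let $\Delta_i(t)=G(k_i(t),x(t))$. Here $x(t)$ is a predictable environment in a compact metric space $X$, and $G$ is continuous in $x$ and nondecreasing in $k$. We say that the environment has *long-run law* $\nu$ if, for every continuous $\varphi$,

$$\mathbb E\Big[\frac1H\int_t^{t+H}\varphi(x(s))\,ds\ \Big|\ \mathcal F_t\Big]\longrightarrow\int\varphi\,d\nu\qquad(H\to\infty),$$

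uniformly in $t$, the history, $n$ and $\tau$. Examples are periodic environments, irreducible finite Markov chains, and independent redraws from $\nu$ at regular intervals.

**Theorem 2 (median rule).** *Let the environment have long-run law $\nu$.*

1. *If $G(3,\cdot)>0$ on $X$ and $\nu\{G(2,\cdot)>0\}>1/2$, then 1 is selected.*
2. *If $G(1,\cdot)<0$ on $X$ and $\nu\{G(2,\cdot)<0\}>1/2$, then 0 is selected.*

*In particular, in game (1) with $q$ in a compact subset of $(1/3,3)$, an action that is strictly risk dominant more than half of the time is selected.*

*Proof.* For the first claim, put $r=\min G(3,\cdot)>0$ and $\varepsilon=e^{-r/\tau}$. Since $G$ is bounded, the process has noise $(\varepsilon,\kappa)$ for a fixed $\kappa$ and all small $\tau$.

Let $\varphi=\min\{1,(G(2,\cdot)-\delta)^+/\delta\}$. For small $\delta,\eta>0$ we have $\int\varphi\,d\nu>1/2+3\eta$. At a tie, action 1 has probability at least $\varphi(x(t))-e^{-\delta/\tau}$. Hence (2) holds for a fixed $H$ and all small $\tau$, and Theorem 1 applies. Exchanging the actions gives the second claim. ∎

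Theorem 2 shows that the constant $1/2$ in (2) cannot be lowered. The next result shows that the population must be large, because stochastic stability at fixed $n$ can give the opposite answer. Recall that a profile is *stochastically stable* if its stationary probability does not vanish as $\tau\to0$.

**Theorem 3.** *In game (1), let $q(t)$ be an exogenous Markov chain on $\{q_0,q_1\}$ with any positive switching rates. Suppose $1/3<q_0<1<q_1<3$ and $3q_0+q_1<4$. For every sufficiently large $n$, the all-0 profile is the unique stochastically stable profile. If the chain spends more than half of its time at $q_1$, action 1 is nevertheless selected.*

*Proof.* The last claim follows from Theorem 2. For the first, we apply the resistance tree theorem [18] to the finite chain of profiles and environments. It states that the stochastically stable classes are the zero-noise recurrent classes that are roots of spanning trees of least total resistance.

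Changing the environment has zero resistance, so each flip may be made in the cheaper environment. Put $r_0=3q_0-1$ and $r_1=3-q_1$, so that $0<r_0<r_1<2$. The resistances are as follows.

| Neighbors already playing the new action | 0 | 1 | at least 2 |
|---|---|---|---|
| Flip to 1 | $4$ | $r_1$ | $0$ |
| Flip to 0 | $4q_0$ | $r_0$ | $0$ |

From any profile, make all free flips to 0. The components of the set of 0's are then rectangles, bands around the torus, or the whole torus. Free flips to 1 erase the rectangles and the bands of width one. What remains is all-0, all-1, or a pattern of parallel stripes of width at least two. These profiles admit no free flip, so they give exactly the recurrent classes. Let $M$ be their number. Leaving any of them costs at least $r_0$.

From a striped profile, one flip of cost $r_0$ followed by free flips leads to a recurrent profile with fewer 1's. From all-1, a stripe of 0's can be built at cost $4q_0+(n-1)r_0$. So some tree rooted at all-0 costs at most $4+(n-1)r_0+(M-2)r_0$.

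Now follow a path from all-0 to another recurrent class, and let $W$ be the set of agents who have played 1 so far. By the table, each unit of increase in the perimeter of $W$ costs at least $r_1/2$. Eventually $W$ meets every row or every column. Just before this first happens, $W$ meets $n-1$ parallel lines and contains none of them, so its perimeter is at least $2(n-1)$.

Every tree with a root other than all-0 therefore costs at least $(n-1)r_1+(M-2)r_0$. This exceeds the previous bound once $(n-1)(r_1-r_0)>4$. ∎

Finally, the endpoints of the payoff range in Theorem 2 cannot be moved outward. By symmetry it suffices to treat the lower one.

**Proposition 1.** *Let $0<q_0<1/3$, $1<q_1<3$ and $\zeta>0$. There is a periodic environment in game (1), equal to $q_1$ for at least a fraction $1-\zeta$ of the time and to $q_0$ otherwise, with the following property. For all small $\tau$, the process started from all-0 satisfies $\lim_{n\to\infty}\mathbb E\,m(t)\le\zeta$ for every $t$.*

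The proof is in Section V-F.

## IV. Sample Applications

### A. Cyber Threat Intelligence Sharing

In the sharing game of [1] with a common cost $c>0$, firm $i$ receives $a_i\big(-c+\sum_{j\sim i}a_jv_j(t)\big)$. The value $v_j(t)\ge0$ of firm $j$'s intelligence may depend on the history. On a graph of degree four, the condition in [1] for stochastic stability of sharing is that the infimum of all values exceed $c/2$. For selection on a large lattice, the values need to exceed $c/2$ only slightly more than half of the time.

Say that a property holds *most of the time* if its indicator satisfies (2) in place of $p$, for some $\eta,H$ independent of $n$, $\tau$ and the initial profile.

**Proposition 2.** *Fix $\delta>0$.*

1. *If $\min_jv_j\ge c/3+\delta$ always and $\min_jv_j\ge c/2+\delta$ most of the time, then sharing is selected.*
2. *If $\max_jv_j\le c-\delta$ always and $\max_jv_j\le c/2-\delta$ most of the time, then not sharing is selected.*

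*Proof.* In the first case the gain from sharing is always at least $-c$. It is at least $3\delta$ when $k_i\ge3$, and most of the time it is at least $2\delta$ at every tie. Theorem 1 applies with $\varepsilon=e^{-3\delta/\tau}$. In the second case the corresponding bounds on the gain from not sharing are $-3c$, $\delta$ and $2\delta$. ∎

### B. Epidemics

The epidemic model of [1] is game (1) with $q=\lambda+I$, where action 1 is a precaution and $I$ is the prevalence. We add a continuous, positive, periodic seasonal factor $s(t)$ of mean one:

$$\dot I=I\big(\beta(t)(1-I)-\gamma\big),\qquad \beta(t)=s(t)\big(\beta_1m(t)+\beta_0(1-m(t))\big).$$

Assume $\beta_0>\beta_1>\gamma>0$ and $1/3<\lambda\le1$, and fix $I(0)\in(0,1]$.

If $\beta(t)=b\,s(t)$ for a constant $b>\gamma$, then $y=1/I$ solves the linear equation $\dot y=-(\beta-\gamma)y+\beta$. All positive solutions therefore converge to one periodic solution $I_b$, which depends continuously on $b$. In particular, $I_{\beta_1}$ is the seasonal prevalence under universal precaution. Its median decides whether precaution lasts.

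**Proposition 3.**

1. *If $I_{\beta_1}>1-\lambda$ during more than half of the period, then precaution is selected.*
2. *If $I_{\beta_1}<1-\lambda$ during more than half of the period, there is $\theta>0$ with the following property. For every $\zeta>0$ and all small $\tau$ there are $t',n_0$ such that*
$$\Pr\big(m\ge1-\theta\text{ throughout }[t,t+t']\big)\le\zeta\qquad(t\ge0,\ n\ge n_0).$$

*Proof.* In the first case, choose $\delta>0$ such that $\lambda+I_{\beta_1}\ge1+2\delta$ during more than half of the period. Since $\beta(t)\ge\beta_1s(t)$, we have $I\ge I_{\beta_1}-\delta$ after a deterministic time. Also $q\ge\lambda>1/3$. Apply Theorem 1 from that time.

In the second case, put $b=\beta_1+\theta(\beta_0-\beta_1)$. Choose $\theta\in(0,1/2)$ and $\delta>0$ such that $\lambda+I_b\le1-2\delta$ during more than half of the period. There is $t_0$, independent of $t$, such that $I\le I_b+\delta$ from time $t+t_0$ on, for as long as $m$ has stayed at least $1-\theta$ since time $t$.

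After time $t+t_0$, replace $q$ by $\min\{q,\lambda+I_b+\delta\}$. On the event in question this changes nothing. Since $q\le2$, Theorem 1 applies to the modified game with the actions exchanged, and gives $\mathbb E\,m(t+t_0+t_*)\le\zeta/2$. Markov's inequality completes the proof with $t'=t_0+t_*$. ∎

Without seasons, $I_{\beta_1}=1-\gamma/\beta_1$ and the threshold is $\lambda=\gamma/\beta_1$. This is the point at which the reference game of [1] changes its risk-dominant action.

## V. Proving the Selection Theorem

### A. Notation and Standard Tools

Write $B(r)=[-r,r]^2\cap\mathbb Z^2$, and measure distance in the maximum norm. A set is *full* if all its sites play 1. We use three standard facts.

**(F1) Finite speed.** A *chain* is a sequence of rings at increasing times and successively adjacent sites. The action of $i$ at time $T$ under a nearest-neighbor rule is determined by the initial actions and rings in $i+B(r)$, unless a chain in $[0,T]$ runs from distance $r$ to $i$. Such a chain has probability at most $(4T)^r/r!$.

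**(F2) Concentration.** A compensated process with jumps $\pm1$ at total rate at most one stays within $T^{0.55}$ of its starting point during $[0,T]$, except with probability $\exp(-\Omega(T^{0.1}))$.

**(F3) Domination** [19]. Suppose that events indexed by $\mathbb Z^d$ have a fixed range of dependence and probabilities at least $1-\delta$. Then they dominate independent events whose probability tends to one as $\delta\to0$. Consequently, in oriented site percolation on $\mathbb Z^2$ defined by such events, the probability of an open path of any prescribed length from a given site tends to one, uniformly in the length [20].

### B. A Reference Process with an Exogenous Environment

Put $\rho=\varepsilon^\kappa/2$ and $\tilde p=\min\{\max\{p,2\rho\},1-2\varepsilon\}$. The *reference process* classifies each ring by its mark and updates as follows.

| Type | Mark | Rate | The agent plays 1 |
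|---|---|---|---|
| birth | $U<\rho$ | $\rho$ | always |
| up | $\rho\le U<\tilde p(t)$ | $u(t)=\tilde p(t)-\rho$ | iff at least 2 neighbors do |
| down | $\tilde p(t)\le U<1-\varepsilon$ | $d(t)=1-\varepsilon-\tilde p(t)$ | iff at least 3 neighbors do |
| kill | $U\ge1-\varepsilon$ | $\varepsilon$ | never |

All four updates are monotone. By Definitions 1 and 2, if the reference profile lies below the true profile before a ring, it does so afterward. This is a monotone coupling of the kind used in [1]. The rates satisfy

$$u,d\ge\rho,\qquad u+d=1-\varepsilon-\rho,\qquad u-d\ge2p-1-4\varepsilon.\tag{3}$$

A *schedule* is a deterministic measurable function $u$ which, together with the corresponding $d$, satisfies the first two relations in (3). Given $t_*$ and a schedule $v$ on $[0,t_*]$, run the reference process on $\mathbb Z^2$ from all-0. Let $\Phi(v)$ be the probability that the origin plays 1 at time $t_*$.

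The actual rate $u$ is random and correlated with earlier rings. The first lemma removes this correlation.

**Lemma 1.** *Fix $\varepsilon,\kappa,t_*$. Uniformly in $t\ge t_*$ and in the process,*

$$\mathbb E\,m(t)\ge\mathbb E\,\Phi\big(u(t-t_*+\cdot)\big)-o(1)\qquad(n\to\infty).$$

*Proof.* Start the reference process from all-0 at time $t-t_*$, and call this time 0. Extend $u$ and all schedules beyond $t_*$ by the constant $\rho$.

The $4n^2$ counting processes of ring types have no common jumps, and their compensators are continuous and unbounded. By Meyer's time-change theorem [21], they become independent unit Poisson processes when each is run in the time given by its compensator.

Undoing the time changes with any schedule $v$ builds, from these same Poisson processes, a reference process with schedule $v$. Let $\hat m(v)$ be its fraction of 1's at time $t_*$. The actual reference process has fraction $\hat m(u)$. It therefore suffices to bound $\hat m(v)-\Phi(v)$ from below simultaneously for all $v$.

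Give schedules the distance $\sup_s|\int_0^s(v-v')|$. By the Arzelà–Ascoli theorem, they have a finite $\delta$-net for every $\delta>0$. By (3), changing a schedule by at most $\delta$ moves each ring by at most $\delta/\rho$.

Call agent $i$ *robust for $v$* if, under $v$:

- no chain in $[0,t_*]$ runs from distance $r$ to $i$; and
- the rings in $i+B(r)$ before time $t_*+1$ are more than $2\delta/\rho$ apart from each other and from $t_*$.

Under every schedule, each site rings at total rate one. Given $\alpha>0$, we can thus choose $r$ and then $\delta<\rho$ so that robustness has probability at least $1-\alpha$ for all $v$.

If $i$ is robust for $v$ and $v'$ is within $\delta$ of $v$, the same rings occur in $i+B(r)$ before $t_*$, in the same order. So $i$ has the same final action under $v$ and $v'$.

Let $A_v$ be the fraction of agents that are robust for $v$ and finally play 1. For $n>2r+2$ we obtain

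$$\hat m(v')\ge A_v,\qquad \Phi(v')\le\mathbb EA_v+\alpha.$$

The same argument shows that $\Phi$ is continuous. Since $A_v$ averages events of range $r$, its variance is $O(r^2/n^2)$. Summing over the finite net gives

$$\mathbb E\sup_{v'}\big(\Phi(v')-\hat m(v')\big)\le\alpha+O(1/n).$$

As $\alpha$ is arbitrary, the lemma follows. ∎

### C. The Noiseless Dynamics

In this subsection and the next we work on $\mathbb Z^2$ with a fixed schedule. An interval of integer length $T$ is *good* if the integral of $u-d$ over it is at least $\eta T$.

The *noiseless* process uses only the up and down rings. In this subsection, "with high probability" means except with probability $\exp(-\Omega(T^{0.1}))$, with constants depending only on $\eta$.

A *staircase* is a profile whose set of 1's is $\{(x,y):x\le X_y\}$, with $X_y$ nonincreasing in $y$. Its *gaps* are $g_y=X_{y-1}-X_y\ge0$. Only the sites $(X_y,y)$ and $(X_y+1,y)$ can have evenly split neighbors, and every other site agrees with a strict majority. The noiseless process therefore remains a staircase, with moves

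$$X_y\to X_y+1\ \text{ at rate }u(t)\mathbf 1\{g_y>0\},\qquad X_y\to X_y-1\ \text{ at rate }d(t)\mathbf 1\{g_{y+1}>0\}.\tag{4}$$

**Lemma 2.** *Let $[0,T]$ be good, with $T$ large. Let the initial gaps be independent geometric variables on $\{0,1,\dots\}$ with mean $g\in[1/2,T^{0.6}]$. Then $X_0(T)-X_0(0)\ge\eta T/4$ with high probability.*

*Proof.* An up move transfers one unit from a positive gap to the next gap, and a down move transfers one unit the other way. Consider a finite cycle of gaps. For either kind of move, the number of moves out of a state and the number into it both equal the number of positive gaps. Both kinds preserve the sum of the gaps, and the product geometric law depends only on that sum. So this law is preserved for arbitrary $u(t),d(t)$. By finite speed of propagation, it is also preserved on $\mathbb Z$.

At each time the gaps are thus independent, and each is positive with probability $\theta=g/(1+g)\ge1/3$.

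Take $X_0(0)=0$, and put $\ell=\lceil T^{0.1}\rceil$ and $Y=\ell^{-1}\sum_{y=1}^\ell X_y$. Then $X_0(T)\ge Y(T)$, and $Y(0)\ge-T^{0.9}$ with high probability. By (4),

$$Y(T)-Y(0)=M(T)+\int_0^T\big(u(t)\theta_1(t)-d(t)\theta_2(t)\big)\,dt.$$

Here $\theta_1$ and $\theta_2$ are the fractions of positive gaps among $g_1,\dots,g_\ell$ and among $g_2,\dots,g_{\ell+1}$. The term $M$ is an average of $\ell$ martingales as in (F2).

By Hoeffding's inequality, at each fixed time both fractions are within $\eta/20$ of $\theta$ with high probability. By Fubini's theorem and Markov's inequality, the exceptional times have total length at most one with high probability. Hence, with high probability,

$$X_0(T)\ge\frac{\eta T}3-\frac{\eta T}{20}-1-T^{0.55}-T^{0.9}\ge\frac{\eta T}4.\qquad∎$$

A square loses its corners in unfavorable periods. We show that a large disc, by contrast, is recovered at the end of a good interval, with a little to spare. Put $R=T^4$ and

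$$Q=\{w\in\mathbb Z^2:\|w\|_2\le R+\tfrac12\},$$

$$Q^+=Q\cup\{w\pm e_1:w\in Q,\ |w_1|\le|w_2|\}\cup\{w\pm e_2:w\in Q,\ |w_2|\le|w_1|\}.$$

**Lemma 3.** *Let $[0,T]$ be good, with $T$ large. In the noiseless process started from $Q$, the set $Q^+$ is full at time $T$ except with probability $\exp(-T^{1/20})$.*

*Proof.* By symmetry and a union bound, it suffices to fix $w\in Q$ with $0\le w_1\le w_2$ and show that $w$ and $w\pm e_1$ finally play 1 with high probability.

Put $D=20T$. By (F1) and monotonicity, we may replace $Q$ by any profile whose 1's inside the box $w+B(D)$ belong to $Q$. If $w_2\le0.7R$, the box lies in $Q$, and we use the all-1 profile.

Suppose then that $w_2>0.7R$. For $|y|\le R$, row $y$ of $Q$ consists of the sites with $|x|\le f(y)$, where

$$f(y)=\sqrt{(R+\tfrac12)^2-y^2}\ge T^2.$$

The left ends of these rows lie to the left of the box, and $f(w_2)\ge w_1$. Let $g=|f'(w_2)|=w_2/f(w_2)$, which is at least $1/2$. We index the rows of staircases relative to row $w_2$. Note that $f^2$ changes by $O(T^5)$ over $D$ rows.

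*Case 1: $g\le T^{0.6}$.* Here $f(w_2)\ge0.7\,T^{3.4}$. So $f\ge T^{3.4}/2$ on $[w_2-D,w_2+D]$, and on that interval $|f''|=(R+\frac12)^2/f^3=O(T^{-2.2})$. Consequently

$$f(w_2+y)\ge w_1-gy-1\qquad(|y|\le D).\tag{5}$$

Take the staircase of Lemma 2, with mean gap $g$ and $X_0(0)=w_1-\lceil T^{0.9}\rceil$. Put $y_*=\lceil2D/g\rceil$. A sum of at most $y_*$ gaps has variance $O(Tg)=O(T^{1.6})$. Bernstein's inequality gives, with high probability,

$$X_y(0)\le w_1-gy-1\qquad(|y|\le y_*).$$

Rows $y>y_*$ of the staircase then end to the left of the box. Rows $y<-y_*$ of the box lie entirely in $Q$, by (5). So inside the box the staircase is contained in $Q$. Lemma 2 gives $X_0(T)\ge w_1+1$.

*Case 2: $g>T^{0.6}$.* Here $f(w_2)\le T^{3.4}$, so $f\le1.1\,T^{3.4}$ on $[w_2-D,w_2]$. On that interval $|f'|\ge h:=\lfloor T^{0.6}/2\rfloor$.

Take the staircase with $X_{-j}(0)=w_1+jh$ for $0\le j\le D$, with all higher rows empty and all lower rows full. Inside the box it is contained in $Q$.

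Until a gap vanishes, its $D+1$ endpoints all have the same compensator $\int(u-d)$. By (F2), with high probability none deviates from that compensator by more than $T^{0.55}$. Since $2T^{0.55}<h$, no gap vanishes, and $X_0(T)\ge w_1+\eta T-T^{0.55}\ge w_1+1$. ∎

### D. Growth in the Presence of Noise

Put $\Lambda=\log(1/\varepsilon)$. We write $\mathrm{polylog}$ for a quantity bounded by a fixed power of $\Lambda$. A probability is *negligible* if it is smaller than every fixed power of $\varepsilon$. A *$T$-block* is an interval $[jT,(j+1)T]$ with $j$ an integer.

**Lemma 4.** *Fix $A>0$ and let $\varepsilon$ be small. Let $T,L$ be integers with $T\ge\Lambda^{40}$ and $T^{10}\le L\le\Lambda^A$. Let $\Theta$ be a multiple of $T$ in $[\varepsilon^{-3\kappa-1},2\varepsilon^{-3\kappa-1}]$, and suppose that all $T$-blocks in $[0,\Theta]$ are good. Start the reference process from $B(T^{10})$, with the sites outside $B(2L)$ frozen at 0. Then $B(L)$ is full at time $\Theta$ with probability at least $1-\sqrt\varepsilon$.*

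*Proof.* Call a position $z\in B(L)$ *occupied* at the endpoint of a block if $z+Q$ is full. Initially all positions in $B(T^9)$ are occupied.

*Step 1: a rule for positions.* Except with negligible probability, the event of Lemma 3 holds for every translate $z+Q$ with $z\in B(L)$ and every block. Assume that it does.

The noiseless process started from $z+Q$ never leaves $z+B(R)$, since a site outside a rectangle has at most one neighbor inside it. If $z$ is occupied, the reference process therefore dominates this noiseless process until a kill occurs in $z+B(R)$. Also, for any choice of the two signs,

$$z+Q\subset(z\pm e_1+Q^+)\cup(z\pm e_2+Q^+).$$

This gives the following rule.

> (∗) Suppose a block has no kill in $z+B(R+1)$. Then $z$ is occupied at its end if, at its start, either $z$ is occupied or both a horizontal and a vertical neighbor of $z$ are occupied.

*Step 2: rectangles repair themselves.* Group the blocks into *epochs* of between $L^2$ and $2L^2$ blocks, and put $K=\lceil3\kappa\rceil+2$. The probability that some epoch has more than $K$ kills in $B(2L)$ is at most $\Theta(\varepsilon\,\mathrm{polylog})^{K+1}\le\varepsilon$. Assume that none does.

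Let $\mathcal R$ be a rectangle of positions with $B(T^9)\subset\mathcal R\subset B(L)$. Call it *held* if its unoccupied positions are covered by $K$ translates of $B(R+1)$.

Suppose $\mathcal R$ is held at the start of an epoch. By (∗), $2K$ such translates cover all its positions that are ever unoccupied during the epoch. Some row and some column of $\mathcal R$ therefore stay occupied. The epoch contains $4L$ consecutive blocks without kills, and during these (∗) fills $\mathcal R$ from that row and column. At most $K$ kills follow, so $\mathcal R$ is held at the end of the epoch.

If the epoch has no kills, $\mathcal R$ is completely occupied from the end of its $4L$-th block onward.

*Step 3: adding a line.* Suppose $\mathcal R$ is held at the start of an epoch and can be extended by one line within $B(L)$, say at the top. We construct an event of probability at least $\varepsilon^{3\kappa}/\mathrm{polylog}$, depending only on the rings of this epoch, on which the extended rectangle is held at the end.

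First require that the epoch have no kills in $B(2L)$. This has probability at least $1/2$ and is independent of the other rings.

Let $t_1$ be the end of the $4L$-th block, and let $t_3=t_1+T^6$. Let $y$ be the row of sites directly above $\mathcal R+Q$. At time $t_1$, the strip $[-T^9,T^9]\times\{y-2,y-1\}$ is full. Each site outside its two end columns has three neighbors in it. The strip can therefore shrink only from its ends, each of which loses columns at rate at most two.

Put $F(t)=\int_{t_1}^t(u-d)$, and let $t_2$ minimize $F$ on $[t_1+1,t_3]$. This is a deterministic time, and

$$F(t)\ge F(t_2)\ \text{ on }[t_2,t_3],\qquad F(t_3)-F(t_2)\ge\eta T^6-1.\tag{6}$$

Require that each of the sites $(-1,y),(0,y),(1,y)$ ring exactly once in $[t_2-1,t_2]$, with a birth. This has probability at least $(\rho/e)^3$.

From time $t_2$, follow an interval of row $y$ that starts as these three sites. It gains a site at an up ring just outside either end, and it loses an end site at a down ring there. As long as it has length at least two and lies well within the intact part of the strip, it is full in the reference process.

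Its length is $3+2(F(t)-F(t_2))+M(t)$, where $M$ is a martingale started at zero. Stop $M$ when it first satisfies $M\le-1$, and let $\pi$ be the probability that this does not happen by time $t_3$. The stopped martingale has second moment at most $2T^6$. Optional stopping and the Cauchy–Schwarz inequality give

$$1-\pi\le\sqrt{2T^6\pi},\qquad\text{so}\qquad\pi\ge\frac1{8T^6}.$$

Require that $M$ is not stopped. By (6), the length then always exceeds two, and its final value is at least $2\eta T^6\ge2R+1$.

Finally, require that the ends of the interval and of the strip move by less than $T^7$ before time $t_3$. This fails with negligible probability. Together, the requirements have probability at least $\varepsilon^{3\kappa}/\mathrm{polylog}$.

At the block endpoint $t_3$, the rectangle $\mathcal R$ is completely occupied. Since $Q$ contains $\{0\}\times[-R,R]$, the $2R$ rows of sites beneath the interval are full. Hence some position directly above $\mathcal R$ is occupied. Rule (∗) fills the new line within $2L$ further blocks, before the epoch ends.

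*Step 4: conclusion.* At most $4L$ lines extend $B(T^9)$ to $B(L)$. Fix their order, and allot $\varepsilon^{-3\kappa-1}/\mathrm{polylog}$ consecutive epochs to each, leaving the last epoch free. The events of Step 3 in different epochs are independent, so all lines are added except with negligible probability.

The last epoch has no kills except with probability $\varepsilon\,\mathrm{polylog}$. In that case every position in $B(L)$ is finally occupied, so $B(L)$ is full. The failure probabilities sum to less than $\sqrt\varepsilon$. ∎

### E. Proof of Theorem 1

We use Lemma 4 at two scales. Droplets are created at the smaller scale. At the larger scale, the environment is unlikely to have any bad block while we wait for a creation. Set

$$T_0=\lceil\Lambda^{40}\rceil,\quad\ell_0=T_0^{10},\quad T_1=\ell_0^4,\quad\ell_1=T_1^{10},\quad L=3\ell_1.$$

Choose $\Theta$ as in Lemma 4 and divisible by $T_1$, hence also by $T_0$. Put $J=4\lceil\exp(2\ell_0^3)\rceil$ and $t_*=J\Theta$. Then $t_*\le\exp(\Lambda^C)$ for an absolute constant $C$ and small $\varepsilon$.

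Divide $[0,t_*]$ into $J$ *slabs* of length $\Theta$, and group them into $J/2$ consecutive pairs. A pair is *fine* if all its $T_0$-blocks are good. A schedule is *typical* if all its $T_1$-blocks are good and at least $J/4$ pairs are fine.

*The actual schedule is typical with probability tending to one.* By (2) and (3), the integral of $u-d$ over an interval of length $H$ has conditional mean at least $(2\eta-4\varepsilon)H$. By the Azuma–Hoeffding inequality, a given interval of large length $T$ fails to be good with probability at most $e^{-cT}$, where $c=c(\eta,H)>0$.

So some $T_1$-block fails with probability at most $t_*e^{-cT_1}$, and a given pair fails to be fine with probability at most $2\Theta e^{-cT_0}$. Both bounds tend to zero with $\varepsilon$. Markov's inequality now shows that $u(t-t_*+\cdot)$ is typical with probability tending to one, uniformly in $t$ and in the process.

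*For typical schedules, $\Phi$ tends to one uniformly.* Fix a typical schedule, and define cells $C_i=2\ell_1ie_1+B(\ell_1)$ for $i\in\mathbb Z$. Call $(i,j)$ *open* if the event of Lemma 4 with $T=T_1$, centered on $C_i$, occurs in the slab $[j\Theta,(j+1)\Theta]$. These events have probability at least $1-\sqrt\varepsilon$ and a fixed range of dependence. If $(i,j)$ is open and $C_i$ is full at time $j\Theta$, then $C_{i-1}$ and $C_{i+1}$ are full at time $(j+1)\Theta$.

Work backward from $Z_J=\{0\}$, setting

$$Z_j=\{i:(i,j)\text{ is open and }\{i-1,i+1\}\cap Z_{j+1}\ne\emptyset\}.$$

The set $Z_j$ depends only on rings after time $j\Theta$. If a cell with index in $Z_j$ is full at time $j\Theta$, the origin plays 1 at time $t_*$. By (F3), $\Pr(Z_0=\emptyset)\to0$ as $\varepsilon\to0$.

For $j=J,J-2,\dots,2$, as long as $Z_j\neq\emptyset$, make a trial at the cell with the least index in $Z_j$. The trial succeeds if both of the following occur.

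1. Every site within distance $\ell_0$ of the center of the cell rings exactly once, with a birth, in the last unit of time before $(j-1)\Theta$.
2. The event of Lemma 4 with $T=T_0$ and that center occurs in $[(j-1)\Theta,j\Theta]$.

A success makes the cell full at time $j\Theta$, whatever the earlier profile.

The rings after time $j\Theta$ determine $Z_j$ and all previous trials. Conditionally on these rings, a trial in a fine pair succeeds with probability at least

$$\tfrac12(\rho/e)^{(2\ell_0+1)^2}\ge e^{-\ell_0^3}.$$

Therefore

$$1-\Phi\le\Pr(Z_0=\emptyset)+\big(1-e^{-\ell_0^3}\big)^{J/4}\longrightarrow0\qquad(\varepsilon\to0).$$

For small $\varepsilon$, the two estimates give $\mathbb E\,\Phi(u(t-t_*+\cdot))\ge1-\zeta/2$ for all $t\ge t_*$. Lemma 1 then supplies $n_0$. ∎

### F. Proof of Proposition 1

We use Toom's theorem [22], in the form given by [23, Theorem 2 and Proposition 3]. It concerns monotone cellular automata in which a cell becomes good when one of finitely many prescribed finite sets of nearby cells is entirely good. Suppose the convex hulls of these sets have no common point. Start with all cells good, and spoil each update independently with probability $\delta$. Then the probability that a cell is good tends to one as $\delta\to0$, uniformly in time. The automaton below is of the squeezing type studied in [24].

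Work on $\mathbb Z^2$. Let each period consist of time $S$ at $q_0$ followed by time $S^2$ at $q_1$, where $S$ is a large integer. At $q_0$, the best response is 0 as soon as one neighbor plays 0. At $q_1$, it is 0 when at least three do. Without mistakes, a horizontal strip of 0's of height two can therefore shrink only from its ends, each at rate at most two.

Tile the plane by cells of width $S^3$ and height two. Call a cell good if it is all-0 at the start of a period. Suppose the three consecutive cells centered directly below a given cell are good, and consider the two rows of sites above them. With probability tending to one as $S\to\infty$:

- every site of the first row rings during $[0,S/2]$;
- every site of the second row rings during $[S/2,S]$; and
- the resulting strip loses fewer than $S^3$ columns at each end during the rest of the period.

If no mistake occurs nearby, the given cell is then good in the next period. The same holds with "above" in place of "below".

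These events have a fixed range of dependence on the scale of cells. Their failure probability, including mistakes, is arbitrarily small when $S$ is large and then $\tau$ is small. The two triples of cells have disjoint convex hulls. By (F3) and Toom's theorem, each cell is good with probability arbitrarily close to one, uniformly over periods.

If a cell and its two horizontal neighbors are good, the strip estimate shows that it stays all-0 throughout the period with probability arbitrarily close to one. Thus each agent on $\mathbb Z^2$ plays 1 with probability at most $\zeta$ at every time. By (F1), this probability equals $\lim_n\mathbb E\,m(t)$. ∎

## VI. Conclusion

On a large square lattice with a common environment, alignment at all times can be replaced by alignment in expectation, provided strict majorities are followed and the noise is small and nondegenerate. The relevant average is that of the tie-breaking probability, and its exact threshold is one half. Under log-linear learning this selects the convention of the median game, which can differ from the predictions of both the mean game and stochastic stability.

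We have not treated an average of exactly one half, and our bound on the selection time is far from optimized. The proof also uses the square lattice in an essential way, because Lemma 2 needs one interface law that is invariant for both directions of bias. It would be useful to know whether, on other networks, selection depends on the order of favorable and unfavorable periods as well as on their frequency.
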